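# Random-matrix theory from the Brownian-motion hypothesis for parametric level correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Brownian-motion model of parametric correlations states that the spectra at two parameter values are distributed as an equilibrium Langevin process at two times, separated by the squared parameter distance. We require this to hold for any number of parameters, for finitely many levels with constant friction and an arbitrary smooth many-body potential. No Hamiltonian is assumed. We prove that the equilibrium density then extends to an entire function which vanishes to integer order on the mirrors of a reflection group, and nowhere else. For $N\ge4$ ordered levels whose density vanishes at degeneracies, it must be the Wigner-Dyson density with parabolic confinement and $\beta=1,2$, or $4$. In that case the pair law also fixes all higher correlations: every homogeneous and isotropic level field with infinitely many parameters is distributed as the spectrum of a Gaussian random-matrix field. On unbounded irreducible domains of dimension at least three, with a density that vanishes at the boundary, the same hypothesis yields exactly the Gaussian ensembles of Cartan's symmetric spaces.

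## I. INTRODUCTION

This paper asks how much of random-matrix theory is contained in a single statistical law for the motion of energy levels. Let the levels $E=(E_1,\ldots,E_N)$ depend on parameters $X\in\mathbb R^d$. Beenakker and Rejaei [1] proposed to describe the pair $E(X),E(X')$ by Dyson's Brownian motion [2], run for the fictitious time
$$\tau=|X-X'|^2. \tag{1.1}$$
Their theory has two ingredients. One is the Langevin dynamics with the identification (1.1). The other is a logarithmic interaction between the levels, taken from the Jacobian of a matrix ensemble. Together these reproduce the universal correlators of disordered metals [3], for one parameter and for several. In Ref. [1] the dominance of level repulsion is the basic assumption, and no Hamiltonian is supplied from which the dynamics would follow.

We will show that the second ingredient follows from the first, and that the Hamiltonian does too. Equation (1.1) prescribes a joint distribution for every pair of points in parameter space. Nothing guarantees that these distributions belong to one random field. We allow an arbitrary smooth potential, with interactions among any number of levels, and demand only that such a field exist for every $d$.

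If the equilibrium density vanishes when two levels coincide, this demand forces a logarithmic pair interaction, a parabolic confinement, and (for $N\ge4$) one of Dyson's three values of $\beta$. If the field has infinitely many parameters and is homogeneous and isotropic, then all its multi-point distributions are those of the eigenvalues of a Gaussian matrix field. Replacing the set of ordered levels by other irreducible unbounded domains leads in the same way to the chiral and superconducting symmetry classes.

The known derivations of these ensembles start from linear operators. The symmetry classes are obtained from the action of symmetries on a Hilbert space [4,5]. The Gaussian weight is obtained from independence or maximum entropy of the matrix elements [6]. The level dynamics of Pechukas and Yukawa [7] starts from a linear family of matrices. It is also well known that Gaussian matrix fields obey Eq. (1.1) [2,8]. Our result is a converse to this last fact. We know of no earlier derivation of the interaction, or of the matrix field, from the pair law of the levels.

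The mechanism is self-averaging. In many dimensions the Laplacian with respect to $X$ acts on a single sample as the Langevin generator acts on averages. A typical sample then solves a system of partial differential equations, which turns out to be the system that defines isoparametric submanifolds [9–12].

In Sec. II we define the model and state the theorems. The differential equations are derived in Sec. III. They give the form of the level repulsion in Sec. IV and the symmetry classes in Sec. V. The Hamiltonian is reconstructed in Sec. VI. We conclude in Sec. VII with a comparison with the original model.

## II. BROWNIAN-MOTION HYPOTHESIS

### A. Consistent models

A *model* consists of a connected open set $\Omega\subset\mathbb R^N$ and a smooth, strictly positive probability density $p=e^{\phi}$ on $\Omega$. Its Langevin equation and generator $L/2$ are
$$dE=dW+\tfrac12\nabla\phi(E)\,d\tau,\qquad L=\Delta+\nabla\phi\cdot\nabla, \tag{2.1}$$
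with $W$ a standard Brownian motion. Precisely, $-L$ is the self-adjoint operator in $L^2(p)$ of the form $\int|\nabla f|^2p$ on $H^1(\Omega,p)$. If $\Omega$ is a polyhedron and $p$ vanishes at least linearly on its faces, a logarithmic cutoff shows that $C_c^\infty(\Omega)$ is dense in this form domain. The boundary is then never reached.

A *realization* with $d$ parameters is a family of $\Omega$-valued random variables $E(X)$, $X\in\mathbb R^d$, such that
$$\mathbb E\,f(E(X))\,g(E(X'))=\big\langle f,e^{|X-X'|^2L/2}g\big\rangle_{L^2(p)} \tag{2.2}$$
for all $X,X'$ and all $f,g\in L^2(p)$. The model is *consistent* if it has a realization for every $d$. A realization on $\mathbb R^\infty=\bigcup_d\mathbb R^d$ is *invariant* if its finite-dimensional distributions are unchanged by the Euclidean motions of each $\mathbb R^d$.

The model of Ref. [1] is the case $p\propto\prod_{i<j}|E_i-E_j|^\beta\prod_ie^{-\beta V(E_i)}$, with each parameter scaled to unit mean-square level velocity.

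### B. Results

**Theorem 1.** *Let $N\ge2$ and $\Omega=\{E_1<\cdots<E_N\}$, and suppose that $p$ tends to zero at every boundary point.*

*(a) The model is consistent if and only if*
$$p\propto\prod_{i<j}(E_j-E_i)^\beta\,\exp\Big[-\frac{a_1}2\sum_i(E_i-\bar E)^2-\frac{a_2}2N(\bar E-E_0)^2\Big]. \tag{2.3}$$
*Here $\bar E=N^{-1}\sum_iE_i$, $a_1,a_2>0$, and $E_0\in\mathbb R$. The allowed exponents are $\beta=1,2,4$ for $N\ge4$, $\beta=1,2,4,8$ for $N=3$, and all positive integers for $N=2$.*

*(b) Every invariant realization on $\mathbb R^\infty$ has the same finite-dimensional distributions as the ordered eigenvalues of $E_0+H(X)$, where $H$ is the centered Gaussian field of Hermitian matrices with covariance*
$$\mathbb E\,H(X)\otimes H(X')=\mathsf a^{-1}e^{-\mathsf a|X-X'|^2/2}. \tag{2.4}$$
*The operator $\mathsf a$ equals $a_1$ on traceless matrices and $a_2$ on multiples of the identity.*

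The matrices are real, complex, quaternion, or octonion for $\beta=1,2,4,8$. For $N=2$ the off-diagonal element is a vector in $\mathbb R^\beta$. The norm is given by $|H|^2=\sum(\text{eigenvalues})^2$.

The next theorem makes no assumption on the domain.

**Theorem 2.** *The density of a consistent model is the restriction to $\Omega$ of an entire function*
$$p(z)=e^{q(z)}\prod_\alpha\big[\ell_\alpha(z)\,e^{1-\ell_\alpha(z)}\big]^{m_\alpha}. \tag{2.5}$$
*Here $q$ is a real polynomial of degree at most two, the $m_\alpha$ are positive integers, and the $\ell_\alpha$ are real affine functions. Their zero sets ("walls") form a locally finite family of distinct hyperplanes. The function $|p|$ on $\mathbb R^N$ is invariant under the group $\mathcal W$ generated by the reflections in the walls.*

*If $p$ tends to zero on $\partial\Omega$, then $\Omega$ is a chamber of $\mathcal W$. If in addition $\Omega$ is bounded, then $p$ is a constant times a finite product of sines of affine functions.*

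Let $\mathfrak p$ be the tangent space of an irreducible Riemannian symmetric space of rank $N$. Each orbit of the isotropy group meets a closed Weyl chamber once. After an isometric identification of the chamber with a cone in $\mathbb R^N$, this defines the *eigenvalue map* $\Lambda:\mathfrak p\to\mathbb R^N$. The ten infinite families of such spaces are the Wigner-Dyson, chiral, and Bogoliubov-de Gennes classes [5].

**Theorem 3.** *Let $N\ge3$. Let $\Omega$ be unbounded and irreducible (not an orthogonal product of domains of lower dimension), and let $p$ tend to zero on $\partial\Omega$.*

*(a) The model is consistent if and only if, up to a translation, $p$ is the density of $\Lambda(H)$ for some such pair $(\mathfrak p,\Lambda)$, with $H$ a centered isotropic Gaussian vector in $\mathfrak p$.*

*(b) Every invariant realization on $\mathbb R^\infty$ is then, in distribution and up to the same translation, a finite mixture of fields $\Lambda(H(X))$. Here $(\mathfrak p,\Lambda)$ runs over the pairs in (a), and $H$ is the Gaussian field (2.4) with scalar $\mathsf a$.*

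Mixtures are allowed because different spaces can have the same density, as the Lie algebras $\mathfrak{so}(2N+1)$ and $\mathfrak{sp}(N)$ do. In the setting of Theorem 1 we also write $\mathfrak p$ for the space of matrices and $\Lambda$ for the ordered spectrum.

### C. Existence

The "if" statements are classical. The field (2.4) has the pair distributions of a stationary Ornstein-Uhlenbeck process in $\mathfrak p$ at time separation $|X-X'|^2$. By the formula for the radial part of the Laplacian [2,13,14], the map $\Lambda$ takes that process to the process (2.1).

Products of sines occur as well, by a construction known from loop groups [15]. Let $W_\mu(t)$ be independent Brownian motions in the Lie algebra of a compact group with a bi-invariant metric. Put $W_X=\sum_\mu X_\mu W_\mu$, and solve the Stratonovich equation $du_X=u_X\circ dW_X$ with $u_X(0)=1$. The process $u_Xu_{X'}^{-1}$ is driven by $\int{\rm Ad}(u_{X'})\circ dW_{X-X'}$. This is a Brownian motion of variance $|X-X'|^2$, because its Itô correction is a sum of commutators of a generator with itself.

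Hence $S(X)=u_X(1)S_0$, with $S_0$ independent and Haar distributed, has the pair distributions of Brownian motion on the group at time (1.1). Projection gives a realization of the radial process of every simply connected compact symmetric space.

The remaining sections prove the converse statements. The model is assumed to be consistent from now on.

## III. LIMIT OF MANY PARAMETERS

### A. Self-averaging

Fix a realization for each $d$ and put $x=\sqrt d\,X$. Derivatives of fields are taken with respect to $x$. We write $\|T\|$ for the Hilbert-Schmidt norm of a tensor.

Let $\mathcal D=\bigcap_n{\rm Dom}\,L^n$. This space contains $C_c^\infty(\Omega)$, and its elements are smooth by elliptic regularity. For $g\in\mathcal D$ put
$$F_g(x)=g\big(E(x/\sqrt d)\big),\qquad R_g=\Delta F_g-F_{Lg}.$$
Let $\mu_g$ be the spectral measure of $-L$ in the vector $g$, and let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Equation (2.2) reads
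$$\mathbb E\,F_g(x)F_g(x')=\int\mu_g(d\omega)\;\mathbb E\,e^{i\sqrt{\omega/d}\,Z\cdot(x-x')}. \tag{3.1}$$
All moments of $\mu_g$ are finite. Hence $F_g$ is infinitely differentiable in mean square, and by Sobolev embedding it has a version with smooth sample paths. We always use that version.

Put $\xi=|Z|^2/d$. In the representation (3.1), $\Delta$ multiplies by $-\omega\xi$ and $L$ multiplies by $-\omega$. Therefore, at every point,
$$\mathbb E\|\nabla^nF_g\|^2=\mathbb E[\xi^n]\int\omega^n\,d\mu_g, \tag{3.2}$$
$$\mathbb E\|\nabla^n\Delta^kR_g\|^2=\mathbb E[\xi^{n+2k}(\xi-1)^2]\int\omega^{n+2k+2}\,d\mu_g. \tag{3.3}$$
As $d\to\infty$, the prefactor tends to one in Eq. (3.2) and to zero in Eq. (3.3). The same concentration of $\xi$ underlies Schoenberg's theorem and Lévy's infinite-dimensional Laplacian [16].

Let $B$ be a ball with closure in $\Omega$, and let $\chi\in C_c^\infty(\Omega)$ equal one on an open neighborhood $B'$ of $\bar B$. Define
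$$y_i=F_{\chi z_i},\qquad g_i=e^{tL/2}(\chi z_i).$$
As $t\to0$ we have $L^ng_i\to L^n(\chi z_i)$ in $L^2(p)$ for every $n$, so that $g_i\to z_i$ smoothly on $\bar B$. We fix $t>0$ so small that the gradients of $g_1,\ldots,g_N$ are linearly independent on $\bar B$.

For each $g\in\mathcal D$, almost surely on the event $E(0)\in B$, one has $F_g=g\circ y$ near $x=0$. To see this, take $\psi\in C_c^\infty(B')$ equal to one on $B$. Since $F_\psi>0$ near $0$, we have $E(x/\sqrt d)\in B'$ for rational $x$ near $0$. The identity holds at these points and extends by continuity.

We now pass to deterministic objects. Consider a sequence, indexed by $d$, of smooth tensor fields $T$ defined near $0\in\mathbb R^d$. Call it *bounded* if $\|\nabla^nT(0)\|$ is bounded in $d$ for each $n\ge0$. Write $T\approx0$ if each of these norms tends to zero.

By the Leibniz rule and the Cauchy-Schwarz inequality, a product of two bounded sequences is bounded, with any contractions between the two factors. The product is $\approx0$ if one factor is. No such rule is used for a trace within one factor.

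**Lemma 1.** *For infinitely many $d$, let $\mathcal E_d\subset\{E(0)\in B\}$ be events of probability at least $\epsilon>0$. One can choose a sample point in each $\mathcal E_d$ such that $y$ is bounded and*
$$\nabla y_i\cdot\nabla y_j\approx\delta_{ij},\qquad\Delta(\nabla y_i\cdot\nabla y_j)\approx0,\qquad\Delta y_i\approx\partial_i\phi(y). \tag{3.4}$$
*Moreover, for $g=g_i$ and $g=Lg_i$,*
$$\limsup_{d\to\infty}\|\nabla^n(g\circ y)(0)\|^2\le C^{n+1}n!\,. \tag{3.5}$$

*Proof.* Let $g$ run over the finitely many functions $\chi z_i$, $\chi z_iz_j$, $g_i$, and $Lg_i$. Consider $\|\nabla^nF_g(0)\|^2$, $\|\nabla^nR_g(0)\|^2$, and $\|\nabla^n\Delta R_g(0)\|^2$ for all $n$. By Markov's inequality, the probability that any of them exceeds $C2^n$ times its mean is less than $\epsilon$, if $C$ is large. Choose a sample point in $\mathcal E_d$ where none does.

Then $y$ is bounded, and $R_g\approx\Delta R_g\approx0$. Equation (3.5) follows from Eq. (3.2) and $\omega^ne^{-t\omega}\le n!\,t^{-n}$. Near $x=0$ we have $R_i\equiv R_{\chi z_i}=\Delta y_i-\partial_i\phi(y)$, and
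$$R_{\chi z_iz_j}=2(\nabla y_i\cdot\nabla y_j-\delta_{ij})+y_iR_j+y_jR_i.$$
This gives the first and third relations in Eq. (3.4). The second follows on applying $\Delta$, since $\Delta y_i$ is bounded. ∎

### B. Trace identities

For $v\in\mathbb R^N$ define
$$e_v=\nabla(v\cdot y),\qquad M_v=\nabla^2(v\cdot y),\qquad D_v=e_v\cdot\nabla.$$
An index $i$ refers to the $i$-th coordinate vector. The Hessian and the Laplacian of $|e_v|^2$ give, by Eq. (3.4),
$$D_vM_v\approx-M_v^2,\qquad{\rm Tr}\,M_v^2\approx-D_v\Delta(v\cdot y)\approx-\partial_v^2\phi(y).$$
For $n\ge2$ it follows that
$$D_v{\rm Tr}\,M_v^n=n\,{\rm Tr}(M_v^{n-1}D_vM_v)\approx-n\,{\rm Tr}\,M_v^{n+1}.$$
Since $D_v\psi(y)\approx\partial_v\psi(y)$ for every smooth $\psi$, induction yields
$${\rm Tr}\,M_v^n\approx\frac{(-1)^{n-1}}{(n-1)!}\,\partial_v^n\phi(y),\qquad n\ge2. \tag{3.6}$$

Now $|{\rm Tr}\,M^n|\le({\rm Tr}\,M^2)^{n/2}$ for a symmetric matrix $M$. At any limit point of $y(0)$ in $\bar B$ we therefore have
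$$|\partial_v^n\phi|\le(n-1)!\,|\partial_v^2\phi|^{n/2}.$$
The ball was arbitrary, so this inequality holds on a dense subset of $\Omega$, and hence everywhere. Thus $\phi$ is real analytic.

The functions $g_i$ and $Lg_i$ are then analytic too. This follows from the Kotake-Narasimhan theorem [17]: if $L$ is a second-order elliptic operator with analytic coefficients and $\|L^ng\|_{L^2}\le C^{n+1}(2n)!$ locally, then $g$ is analytic.

### C. Exact equations in Hilbert space

Take limits in $d$ along a free ultrafilter, and let $y_0=\lim y(0)$. Let $\mathcal H$ be the ultraproduct of the spaces $\mathbb R^d$. This is the Hilbert space of bounded sequences of vectors, with the limiting inner product, modulo sequences of norm zero.

The Taylor coefficients of a bounded sequence of fields define, in the limit, a formal power series on $\mathcal H$. This operation respects products, derivatives, inner products of gradients, and composition with functions of $y$. We show in the Appendix that it does not increase Hilbert-Schmidt norms, and that it preserves traces of products of three or more matrices.

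**Lemma 2.** *The limit series of $y$ converges in a ball $\mathcal U$ around $0\in\mathcal H$. In this ball $M_v$ is a self-adjoint Hilbert-Schmidt operator, $e_i\cdot e_j=\delta_{ij}$, and Eq. (3.6) is an equality for $n\ge3$. For $g=g_i$ and $g=Lg_i$, the function $g\circ y$ extends to an entire function $F_g$ on $\mathcal H$.*

*Proof.* By Eq. (3.5), the limit series $F_g$ has finite norm $\sum_nr^n\|\nabla^nF_g(0)\|/n!$ for every $r$. These norms are submultiplicative. The series of $y$ is obtained by substituting $F_{g_1},\ldots,F_{g_N}$ into the analytic local inverse of $(g_1,\ldots,g_N)$. It therefore has finite norm for small $r$. Each asserted identity is now an equality of convergent series whose coefficients agree. ∎

## IV. ORIGIN OF LEVEL REPULSION

In this section we prove Theorem 2. The geometric steps are adapted from O'Neill's curvature formula [18] and from the focal-set arguments of Münzner and Terng [10,11]. We give them in full.

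### A. Product formula

Differentiation of $e_i\cdot e_j=\delta_{ij}$ gives $M_ie_j=-M_je_i$. The number $e_k\cdot M_ie_j$ is thus antisymmetric in $i,j$ and symmetric in $j,k$, so it vanishes.

Put $w=M_ie_j$, so that $D_ie_j=-w$. Applying $D_i$ to $e_j\cdot M_ie_j=0$ gives $\nabla^3y_i(e_i,e_j,e_j)=2|w|^2$. The identity $D_iM_i=-M_i^2$ gives $-|w|^2$ for the same quantity. Hence $w=0$. Differentiating once more, we obtain
$$M_ie_j=0,\qquad D_jM_i=-M_iM_j. \tag{4.1}$$
The operator $D_jM_i$ is symmetric, so the $M_i$ commute.

By Eq. (4.1), the integral curves of $e_v$ are straight lines along which every $e_i$ is constant. Thus $y(x+e_v(x))=y(x)+v$ for small $v$. For $g=g_i$ or $g=Lg_i$, the function $v\mapsto F_g(e_v(0))$ therefore extends $g(y_0+v)$ to an entire function. The extension agrees with $g$ on all of $\Omega$ by analyticity, and it satisfies
$$F_g(x+e_v(x))=g(y(x)+v),\qquad x\in\mathcal U,\ v\in\mathbb R^N. \tag{4.2}$$

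Let $\nu_\alpha\in\mathbb R^N$ be the distinct non-zero joint eigenvalues of the commuting compact operators $M_i(0)$, and let $m_\alpha$ be their multiplicities. Then $\sum m_\alpha|\nu_\alpha|^2<\infty$. Put
$$\ell_\alpha(z)=1+\nu_\alpha\cdot(z-y_0).$$
The product in Eq. (2.5) converges to an entire function, and its walls are locally finite. By Lemma 2,
$$\frac1{n!}\,\partial_v^n\phi(y_0)=\frac{(-1)^{n-1}}n\sum_\alpha m_\alpha(\nu_\alpha\cdot v)^n,\qquad n\ge3.$$
Summation over $n$ proves Eq. (2.5) near $y_0$, and hence on $\Omega$. The exponents are integers because they are dimensions of eigenspaces.

We now substitute Eq. (2.5) back into the trace identity at a point $x\in\mathcal U$. The power sums of order $n\ge3$ determine the non-zero terms of a square-summable real sequence. Taking $v$ generic, we conclude that the non-zero joint eigenvalues of the $M_i(x)$ are
$$\nu_\alpha/\ell_\alpha(y(x)),\quad\text{with eigenspaces }K_\alpha(x)\text{ of dimension }m_\alpha. \tag{4.3}$$

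### B. Reflection symmetry

Choose a point $z$ on the wall $\ell_\alpha=0$ and on no other wall. Consider the map
$$\pi(x)=x-\sum_i(y_i(x)-z_i)\,e_i(x).$$
Its derivative $1-\sum_ie_i\otimes e_i-M_{y-z}$ is self-adjoint and differs from the identity by a compact operator. By Eq. (4.3), its kernel is $K(x)={\rm span}\{e_i(x)\}\oplus K_\alpha(x)$, of constant dimension $N+m_\alpha$.

By the constant-rank theorem, $\pi$ maps a neighborhood of $0$ onto a submanifold whose tangent space at $\pi(x)$ is $K(x)^\perp$. The fibers have tangent space $K(x)$. It follows that $K(x)$ is constant along the fiber through $0$. That fiber is therefore an open subset of the linear space $K=K(0)$.

Put $c=\pi(0)\in K$. For $x\in K$ near $0$ we have $x-c=\sum_i(y_i-z_i)e_i$. Hence $|x-c|=|y-z|$, and by Eq. (4.2)
$$F_g\big(c+s(x-c)\big)=g\big(z+s(y(x)-z)\big),\qquad s\in\mathbb R.$$
Let $g^{(n)}$ be the homogeneous Taylor term of $g$ at $z$ of degree $n$. Comparison of powers of $s$ shows that $g^{(n)}(y(x)-z)$ is a polynomial in $x\in K$.

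If $v\perp\nu_\alpha$, then $M_v$ vanishes on $K$. So $e_v$ is constant there, and $v\cdot(y-z)=e_v\cdot(x-c)$. Write $x-c=(w,\zeta)$, where $w$ is the component along these $e_v$ and $\zeta\in\mathbb R^{m_\alpha+1}$ is the rest. The components of $y-z$ parallel and normal to the wall are then $w$ and $|\zeta|$.

Decompose $g^{(n)}(w,r)=Q_0(w,r^2)+rQ_1(w,r^2)$. We have found that $|\zeta|\,Q_1(w,|\zeta|^2)$ is a polynomial on an open set. Since $\zeta$ has at least two components, $|\zeta|$ is not a rational function, so $Q_1=0$. Thus $g_i$ and $Lg_i$ are invariant under the reflection $\sigma$ in the wall.

The identity $p\,(Lg_i-\Delta g_i)=\nabla p\cdot\nabla g_i$ holds on all of $\mathbb R^N$ by analyticity. By the invariance just proved, it also holds with $p\circ\sigma$ in place of $p$. The $\nabla g_i$ are linearly independent almost everywhere, so $(p\circ\sigma)/p$ is constant. The constant is $\pm1$, because $\sigma^2=1$. This proves that $|p|$ is invariant under $\mathcal W$.

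### C. Shape of the domain

We use the following standard facts about a locally finite family of hyperplanes that is invariant under its own reflections [19]. The group is generated by the reflections in the faces of any one chamber. Each chamber is an orthogonal product of a Euclidean space, cones belonging to irreducible finite groups, and simplices belonging to irreducible affine Weyl groups.

Since $p>0$ on $\Omega$, the domain lies in one chamber. If $p\to0$ on $\partial\Omega$, then $\Omega$ has no boundary point inside this chamber, so it is the whole chamber.

If this chamber is bounded, then $\mathcal W$ contains a full lattice of translations. The walls form finitely many lattice orbits, each a family of equally spaced parallel hyperplanes. Divide $p$ by the product of sines with the same zeros. By Euler's product formula, the quotient is, up to sign, the exponential of a polynomial. Its modulus is periodic, so it is constant. This completes the proof of Theorem 2. ∎

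## V. SYMMETRY CLASSES

### A. Reduction to finite dimensions

Assume now the hypotheses of Theorem 1 or of Theorem 3. In the first case, Sec. IV C shows that $\mathcal W$ is the permutation group. The walls are $z_i=z_j$, and they have a common multiplicity $\beta$. We let $V_1$ be the space of vectors with zero sum, and $V_2=V_1^\perp$. In the second case $\mathcal W$ is finite and irreducible, and we put $V_1=\mathbb R^N$.

Write $z^{(j)}$ for the component of $z$ in $V_j$. After a translation, Theorem 2 gives
$$p(z)\propto\prod_\alpha(\nu_\alpha\cdot z)^{m_\alpha}\exp\Big(-\tfrac12\sum_ja_j|z^{(j)}|^2\Big). \tag{5.1}$$
The form of the exponent follows from $\mathcal W$-invariance, and $a_j>0$ follows from integrability. It remains to determine the multiplicities.

By Eq. (4.3), the Hessian of $\frac12|y^{(j)}|^2$ is an orthogonal projection $\Pi_j(x)$ of finite rank. Its range is spanned by the $e_v$ with $v\in V_j$ and by the $K_\alpha(x)$ with $\nu_\alpha\in V_j$.

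A Hessian which is everywhere a projection is constant. Indeed, the derivative of a projection vanishes between two vectors of the range, and between two vectors of the kernel. The third derivative is symmetric, and among three vectors taken from these two spaces, two come from the same one.

Hence $y$ depends only on
$$h=\nabla\tfrac12|y|^2=\sum_iy_ie_i=h(0)+\sum_j\Pi_jx.$$
This vector lies in the fixed space $\mathfrak p=\bigoplus_j{\rm Ran}\,\Pi_j$, of dimension $N+\sum m_\alpha$. Motion along the straight lines of Sec. IV A shows that rescaling $\Pi_jh$ rescales $y^{(j)}$ by the same factor, and leaves the other component fixed.

Let $P$ be a $\mathcal W$-invariant polynomial, homogeneous of degree $m$. We claim that $P\circ y$ is a polynomial in $h$. By Eq. (4.3),
$$\Delta(P\circ y)=(L_0P)\circ y,\qquad L_0=\Delta+\sum_\alpha m_\alpha\frac{\nu_\alpha\cdot\nabla}{\nu_\alpha\cdot z}.$$
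The operator $L_0$ preserves invariant polynomials and lowers their degree by two. We apply the identity
$$2\,\nabla^{k+1}F\cdot\nabla^{k+1}G=\Delta(\nabla^kF\cdot\nabla^kG)-\nabla^k\Delta F\cdot\nabla^kG-\nabla^kF\cdot\nabla^k\Delta G$$
repeatedly, in the manner of Münzner [10]. It shows that $\|\nabla^k(P\circ y)\|^2$ is an invariant polynomial in $y$, homogeneous of degree $2m-2k$. This vanishes for $k>m$, which proves the claim. If $P$ is homogeneous in each $z^{(j)}$, then $P\circ y$ has the same degrees in the $\Pi_jh$.

### B. Wigner-Dyson classes

In the setting of Theorem 1 we have $\mathfrak p=\bigoplus_i\mathbb Re_i\oplus\bigoplus_{i<j}K_{ij}$. Each $K_{ij}$ has dimension $\beta$, and on it $M_v=(v_i-v_j)/(y_i-y_j)$. The operator
$$T(h)=\tfrac16\nabla^2\sum_iy_i^3=\sum_i\big(y_i\,e_i\otimes e_i+\tfrac12y_i^2M_i\big)$$
is linear in $h$, because $\sum y_i^3$ is a cubic form. The product $h\bullet h'=T(h)h'$ is therefore commutative, and $(h\bullet h')\cdot h''$ is totally symmetric. (The link between such cubics and division algebras goes back to Cartan [9].)

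By linearity and Eq. (4.1),
$$T(e_k)=D_kT=e_k\otimes e_k+y_kM_k-\tfrac12\sum_iy_i^2M_iM_k.$$
This operator equals $1$ on $e_k$. It equals $\frac12$ on $K_{ij}$ if $k\in\{i,j\}$, and $0$ on all other summands.

It follows that $h\bullet h=\sum_iy_i^2e_i$, and that $T(h\bullet h)$ commutes with $T(h)$. This is the Jordan identity. It holds on an open set, and hence on all of $\mathfrak p$.

So $\mathfrak p$ is a Euclidean Jordan algebra. The $e_k$ are orthogonal primitive idempotents of unit norm which sum to the identity, and $h=\sum y_ie_i$ is the spectral decomposition of $h$. All the off-diagonal Peirce spaces $K_{ij}$ are non-zero, so the algebra is simple, of rank $N$.

The theorem of Jordan, von Neumann, and Wigner [14,20] states that the simple Euclidean Jordan algebras of rank $N\ge2$ are exactly the matrix spaces listed after Theorem 1. This restricts $\beta$ as stated and proves Theorem 1(a). It also shows that $y=\Lambda(h)$.

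### C. Cartan classes

A submanifold of a Euclidean space is *isoparametric* if its normal bundle is flat and its principal curvatures along parallel normal fields are constant. We need two theorems.

- Every connected isoparametric submanifold is an open part of a complete one (Terng [11]).
- A compact, full, irreducible isoparametric submanifold of codimension at least three is a principal orbit of the isotropy representation of an irreducible symmetric space (Thorbergsson [12]).

In the setting of Theorem 3, consider the level set of $y$ through $h(0)$ in $\mathfrak p$. It lies on a sphere and has codimension $N$. Its normal frame $e_i$ is parallel by Eq. (4.1), and its principal curvatures are constant by Eq. (4.3). It is full and irreducible, because its focal hyperplanes are the walls of the irreducible group $\mathcal W$.

It is therefore part of a principal orbit. The neighboring level sets are the parallel orbits, so $y=\Lambda(h)$. The walls are the root hyperplanes, and $m_\alpha$ is the total multiplicity of the positive roots that vanish on a wall. Equation (5.1) is then the density of $\Lambda(H)$ for a Gaussian $H$ [13]. This proves Theorem 3(a).

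We summarize both cases for later use. There is a finite list of pairs $(\mathfrak p,\Lambda)$, depending only on $p$, such that every limit in Lemma 2 has the form
$$y(x)=\Lambda(H_0+J^*x), \tag{5.2}$$
with $H_0\in\mathfrak p$ and $J:\mathfrak p\to\mathcal H$ a linear isometry. The list is finite because $\dim\mathfrak p$ is fixed and the cone has finitely many isometries. In Theorem 1 it has one member.

## VI. RECONSTRUCTION OF THE HAMILTONIAN

Equation (5.2) provides a Hamiltonian near each point of parameter space. We now connect these local Hamiltonians and determine their joint distribution. Fix an invariant realization on $\mathbb R^\infty$ and restrict it to $\mathbb R^d$.

### A. The Hamiltonian at one point

Identify all the spaces $\mathfrak p$ of the list with one Euclidean space, and put $\mathsf a=\sum_ja_j\Pi_j$. Write $T\simeq T'$ if the *operator* norm of $T-T'$ tends to zero in probability as $d\to\infty$. For a tensor this norm is the supremum over unit vectors. The notation $T\circ A$ means that $A$ is applied to every argument of $T$.

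Fix a finite set $\mathcal P$ of non-constant invariant polynomials which separates the points of $\bar\Omega$ and contains each $\frac12|z^{(j)}|^2$. We take every $P\in\mathcal P$ to be homogeneous in each $z^{(j)}$, with degrees $k_j$ and total degree $m$. Then
$$LP=L_0P-\kappa_PP,\qquad\kappa_P=\sum_ja_jk_j.$$
All invariant polynomials belong to $\mathcal D$, because $L$ preserves them and $C_c^\infty(\Omega)$ is dense in the form domain.

**Lemma 3.** *There are random $\Lambda$ in the list, $H_0\in\mathfrak p$, and a linear isometry $J:\mathfrak p\to\mathbb R^d$, all measurable functions of the field, such that*
$$\nabla^kF_P(0)\simeq\nabla^k(P\circ\Lambda)(H_0)\circ J^* \tag{6.1}$$
*for $P\in\mathcal P\cup L_0\mathcal P$ and $0\le k\le1+\max_{\mathcal P}m$.*

*Proof.* Let $\delta_d$ be the infimum over $(\Lambda,H_0,J)$ of the sum of the operator norms of the differences. Suppose that $\delta_d$ does not tend to zero in probability. Then, for some ball $B$ and some $\epsilon>0$, infinitely many of the events $\{\delta_d>\epsilon,\ E(0)\in B\}$ have probability at least $\epsilon$.

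Apply Lemma 1 to these events. The limit has the form (5.2). Its isometry is represented by a sequence of isometries into $\mathbb R^d$, and operator norms pass to the ultraproduct. Hence $\delta_d\to0$ along the ultrafilter at the chosen sample points, a contradiction. A measurable near-minimizer exists by separability. ∎

Let $h_j$ and $A_j$ be the gradient and the Hessian of $F_{|z^{(j)}|^2/2}$. Put $h=\sum h_j$, $A=\sum A_j$, and $T_P=\nabla^mF_P$. Lemma 3 and Eq. (3.3) give
$$h_j\simeq J\Pi_jH_0,\qquad A_j\simeq J\Pi_jJ^*,\qquad F_P\simeq\frac1{m!}T_P(h,\ldots,h), \tag{6.2}$$
$$T_P\circ\sum_js_jA_j\simeq\Big(\prod_js_j^{k_j}\Big)T_P\quad\text{for real }s_j, \tag{6.3}$$
$$\nabla T_P\simeq0,\qquad\Delta T_P\simeq-\kappa_PT_P,\qquad\Delta h_j\simeq-2a_jh_j. \tag{6.4}$$
By translation invariance the same relations hold at every point, with $\Lambda$, $J$, and $H_0$ depending on the point.

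We need two uniform estimates. First, $\mathbb E\|\nabla^kF_P\|^4$ is bounded in $d$. Indeed, $\|\nabla^kF_P\|^2$ is an average of squares of $k$-th partial derivatives of $G(X)=P(E(X))$, and each of these involves at most $k$ coordinates. On a unit cube in those coordinates, Sobolev embedding and interpolation give
$$\|G\|_{C^k}^4\le C\|G\|_{H^s}\|G\|_{L^2}^3$$
for a large $s$ depending only on $k$. The mean of the right-hand side is bounded, by the Cauchy-Schwarz inequality, Eq. (3.1), and $P\in L^6(p)$. It follows that the errors in Eq. (6.4) tend to zero in mean square.

Second, by Eq. (3.1), the tensors $\nabla^kF_P$ are Lipschitz in $X$ in mean square, uniformly in $d$. Together with invariance, this has the following consequence. A relation $\simeq$ among $h_j$, $A_j$, and $T_P$ at finitely many fixed points $X$ is equivalent to the same relation at random points, independent of the field, whose mutual distances converge in probability to the given ones.

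### B. Parallel transport

Let $Z(t)$ be a standard Brownian motion in $\mathbb R^d$, independent of the field. Let $w_1,\ldots,w_m$ be unit vectors which depend on the field but not on $Z$. We apply Itô's formula to
$$e^{\kappa_Pt/2}\,T_P(x+Z(t))(w_1,\ldots,w_m).$$
By Eq. (6.4), both the drift and the quadratic variation tend to zero in mean. This quantity is therefore asymptotically constant in $t$.

In the variable $X$, the step $Z(t)/\sqrt d$ has asymptotic squared length $t$ and is asymptotically orthogonal to any fixed vector. Furthermore, at each point $A$ is close to a projection of fixed finite rank, so that finitely many $w$'s control its range. We conclude that, whenever $X'-X$ is orthogonal to $X''-X$,
$$T_P(X')\simeq e^{-\kappa_P|X-X'|^2/2}\,T_P(X) \tag{6.5}$$
*provided that each argument is first multiplied by $A(X)$ or by $A(X'')$.* The case $X''=X$ is included.

Define
$$\rho_j=e^{-a_j|X-X'|^2/2},\qquad U(X',X)=\sum_j\rho_j^{-1}A_j(X')A_j(X).$$
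Note that $U(X,X')=U(X',X)^*$. For $P=\frac12|z^{(j)}|^2$, Eq. (6.5) reads $A(X)A_j(X')A(X)\simeq\rho_j^2A_j(X)$. In particular, $A_j(X')A_l(X)\simeq0$ for $j\ne l$. With $U=U(X',X)$ it follows that
$$U^*U\simeq A(X),\qquad A_j(X')U\simeq UA_j(X),\qquad A(X')A(X)\simeq\sum_j\rho_jA_j(X')U. \tag{6.6}$$
For general $P$ we combine Eqs. (6.3), (6.5), and (6.6). The factor $\prod_j\rho_j^{k_j}$ cancels the exponential in Eq. (6.5), which leaves
$$T_P(X')\circ U(X',X)\simeq T_P(X). \tag{6.7}$$
Thus $U$ identifies the spaces of Hamiltonians at the two points, and it preserves eigenvalues.

This transport is flat. For any non-degenerate triangle,
$$U(X,X')\,U(X',X'')\simeq U(X,X''). \tag{6.8}$$
Suppose first that the angle at $X$ is right. Equation (6.5) gives $A(X)A_j(X')A(X'')\simeq\rho_j^2A_j(X)A(X'')$, and Eq. (6.8) follows by Pythagoras' theorem.

By Eq. (6.6), the validity of Eq. (6.8) does not depend on the order of the vertices. If it holds on three faces of a tetrahedron, it holds on the fourth. Every acute triangle is the base of a tetrahedron with three right angles at the apex, so Eq. (6.8) holds for acute triangles. Finally, every non-degenerate triangle is the base of a tetrahedron whose other faces are acute: place the apex far above the circumcenter.

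### C. Gaussian statistics

Fix linearly independent points $X_1,\ldots,X_n$. With independent Brownian motions $Z_\mu(t)$ in $\mathbb R^d$, put
$$x_r(t)=\sum_\mu X_{r\mu}Z_\mu(t).$$
The mutual distances of the points $0$ and $x_r(t)/\sqrt d$ converge to those of $0$ and $\sqrt t\,X_r$. Using $\Lambda$, $J$, and $H_0$ at the origin, we define $\mathfrak p$-valued processes
$$H_r(t)=\sum_je^{a_jt|X_r|^2/2}\;\Pi_jJ^*h_j(x_r(t)).$$
Then $H_r(0)\simeq H_0$ and $JH_r(t)\simeq U(0,x_r)h(x_r)$, where points are now labeled by $x$. Equations (6.1), (6.2), and (6.7) give
$$F_P(x_r(1))\simeq P\big(\Lambda(H_r(1))\big),\qquad P\in\mathcal P. \tag{6.9}$$
The left-hand sides converge jointly in distribution to $P(E(X_r))$, by invariance and continuity.

Itô's formula and Eq. (6.4) give
$$dH_r=d\mathcal M_r-\tfrac12|X_r|^2\,\mathsf aH_r\,dt,$$
up to a drift that tends to zero in mean. The integrand of the martingale $\mathcal M_r$ with respect to $dx_r$ is $\simeq J^*U(0,x_r)$. By Eqs. (6.6) and (6.8),
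$$\frac{d}{dt}\langle\mathcal M_r,\mathcal M_s\rangle\simeq(X_r\cdot X_s)\,J^*U(0,x_r)U(x_s,0)J\simeq(X_r\cdot X_s)\,e^{-\mathsf at|X_r-X_s|^2/2}.$$
The fourth-moment bound allows this relation to be integrated over $t$.

The limiting covariation is deterministic. By the central limit theorem for continuous martingales [21], the $\mathcal M_r$ converge jointly to a Gaussian process. The limit is independent of $(\Lambda,H_0)$, which are known at time zero. Since $|H_0|\simeq|E(0)|$ is tight, we may fix one subsequence of $d$ along which $(\Lambda,H_0)$ converges in distribution.

In the limit, given $(\Lambda,H_0)$, the $H_r(1)$ are jointly Gaussian. Their means are $e^{-\mathsf a|X_r|^2/2}H_0$, and their covariances are
$$(X_r\cdot X_s)\,e^{-\mathsf a(|X_r|^2+|X_s|^2)/2}\int_0^1e^{\mathsf at\,X_r\cdot X_s}\,dt=\mathsf a^{-1}\Big[e^{-\mathsf a|X_r-X_s|^2/2}-e^{-\mathsf a(|X_r|^2+|X_s|^2)/2}\Big].$$
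By Eq. (6.9), the $E(X_r)$ are distributed as the images of these vectors under $\Lambda$.

Finally, replace every $X_r$ by $X_r+Y$, with $Y$ orthogonal to all of them, and let $|Y|\to\infty$. The distribution of the levels does not change. The means tend to zero, and the covariance tends to Eq. (2.4). The distribution of $\Lambda$ does not depend on the points.

Hence the $E(X_r)$ are distributed as $\Lambda(H(X_r))$, with $H$ the Gaussian field and $\Lambda$ an independent random member of the list. Linearly dependent points are included by continuity. This proves Theorems 1(b) and 3(b). ∎

## VII. COMPARISON WITH THE ORIGINAL MODEL

### A. Confinement and transmission eigenvalues

In Ref. [1] the confining potential $V$ is free, and is chosen to fit the density of states. The parabolic case serves there as a solvable example. Theorem 1 shows that, at finite $N$, it is the only case that remains consistent for an unlimited number of parameters. This does not affect the bulk correlators of Ref. [1], which depend on $V$ only through the local density of states.

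Reference [1] closes by suggesting an analogous theory for transmission eigenvalues. Such models were studied in Ref. [22]. The construction of Sec. II C, applied to a unitary scattering matrix, realizes Eq. (1.1) for its transmission eigenvalues with any number of parameters. In contrast, the repulsion factor $\sinh^2x_i-\sinh^2x_j$ of a disordered wire vanishes on non-real hyperplanes. By Theorem 2, such zeros cannot occur in a consistent model with constant friction in the variables $x_i$.

### B. Conclusion

For repelling levels, the Brownian pair law with arbitrarily many parameters implies the logarithmic interaction and the symmetry classification. With homogeneity and isotropy in infinitely many parameters, it also implies the Gaussian random Hamiltonian.

The theorems concern finite $N$ and constant friction. They do not say how many parameters are needed before a given inconsistent model fails. On bounded domains we have found the form of the density, but not a complete list of the exponents. Whether a particular microscopic system obeys Eq. (2.2) is a separate question.

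## APPENDIX: LIMITS OF TRACES

Let $T_d$ be tensors with $\|T_d\|\le C$. A finite orthonormal family in $\mathcal H$ is represented by orthonormal families in $\mathbb R^d$, by the Gram-Schmidt procedure. The sum of the squared components of the limit tensor in such a family is therefore at most $\lim\|T_d\|^2$. This is the bound on Hilbert-Schmidt norms used in Sec. III C.

Now let $B_{1,d},\ldots,B_{n,d}$ be matrices with Hilbert-Schmidt norms at most $C$, where $n\ge3$, and let $B_1,\ldots,B_n$ be their limits on $\mathcal H$. We claim that
$${\rm Tr}\,B_1\cdots B_n=\lim{\rm Tr}\,B_{1,d}\cdots B_{n,d}.$$
Split each matrix into the part carried by its $k$ largest singular values and a remainder. The remainder has operator norm at most $Ck^{-1/2}$.

For the product of the finite-rank parts, the trace is a fixed finite sum of products of inner products, so it passes to the limit. Every other term is at most $C^nk^{-1/2}$ on either side. Here one remainder is estimated in operator norm, and two other factors in Hilbert-Schmidt norm. Letting $k\to\infty$ proves the claim.

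Each Taylor coefficient of ${\rm Tr}\,M_v^n$, evaluated on a bounded sequence of vectors, is a finite sum of such traces. This is the statement needed in Lemma 2.

## REFERENCES

[1] C. W. J. Beenakker and B. Rejaei, Physica A **203**, 61 (1994), arXiv:cond-mat/9310068; C. W. J. Beenakker, Phys. Rev. Lett. **70**, 4126 (1993).

[2] F. J. Dyson, J. Math. Phys. **3**, 1191 (1962).

[3] A. Szafer and B. L. Altshuler, Phys. Rev. Lett. **70**, 587 (1993); B. D. Simons and B. L. Altshuler, *ibid.* **70**, 4063 (1993).

[4] F. J. Dyson, J. Math. Phys. **3**, 1199 (1962). For a recent review, see M. Kieburg, arXiv:2604.12141.

[5] A. Altland and M. R. Zirnbauer, Phys. Rev. B **55**, 1142 (1997); P. Heinzner, A. Huckleberry, and M. R. Zirnbauer, Commun. Math. Phys. **257**, 725 (2005).

[6] C. E. Porter and N. Rosenzweig, Ann. Acad. Sci. Fenn. A VI, No. 44 (1960); R. Balian, Nuovo Cimento B **57**, 183 (1968).

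[7] P. Pechukas, Phys. Rev. Lett. **51**, 943 (1983); T. Yukawa, *ibid.* **54**, 1883 (1985).

[8] E. J. Austin and M. Wilkinson, Nonlinearity **5**, 1137 (1992); O. Narayan and B. S. Shastry, Phys. Rev. Lett. **71**, 2106 (1993).

[9] É. Cartan, Math. Z. **45**, 335 (1939). For a Jordan-algebra treatment, see V. G. Tkachev, J. Algebra **419**, 34 (2014).

[10] H. F. Münzner, Math. Ann. **251**, 57 (1980).

[11] C.-L. Terng, J. Differential Geom. **21**, 79 (1985); Math. Ann. **277**, 95 (1987); for Hilbert space, J. Differential Geom. **29**, 9 (1989).

[12] G. Thorbergsson, Ann. of Math. **133**, 429 (1991). Both theorems of Sec. V C are summarized in M. Domínguez-Vázquez, arXiv:1204.3428, Secs. 1 and 2.

[13] S. Helgason, *Groups and Geometric Analysis* (Academic Press, 1984), Chaps. I and II.

[14] J. Faraut and A. Korányi, *Analysis on Symmetric Cones* (Oxford, 1994), Chaps. IV–VI.

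[15] P. Malliavin, in *Diffusion Processes and Related Problems in Analysis*, Vol. I (Birkhäuser, 1990); B. K. Driver, J. Funct. Anal. **149**, 470 (1997).

[16] I. J. Schoenberg, Ann. of Math. **39**, 811 (1938); P. Lévy, *Problèmes concrets d'analyse fonctionnelle* (Gauthier-Villars, 1951).

[17] T. Kotake and M. S. Narasimhan, Bull. Soc. Math. France **90**, 449 (1962).

[18] B. O'Neill, Michigan Math. J. **13**, 459 (1966).

[19] P. Abramenko and K. S. Brown, *Buildings* (Springer, 2008), Sec. 10.1; N. Bourbaki, *Groupes et algèbres de Lie*, Chap. V, §3.

[20] P. Jordan, J. von Neumann, and E. Wigner, Ann. of Math. **35**, 29 (1934).

[21] J. Jacod and A. N. Shiryaev, *Limit Theorems for Stochastic Processes*, 2nd ed. (Springer, 2003), Chap. VIII.

[22] K. Frahm and J.-L. Pichard, J. Phys. I France **5**, 877 (1995); J. Rau, Phys. Rev. B **51**, 7734 (1995); A. M. S. Macêdo, *ibid.* **53**, 8411 (1996).
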